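\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Cube-Root Law for the Worst-Case Cost of Decentralized Sequential Detection of Equally Likely Gaussian Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor without local memory quantizes each observation to $b$ bits, guided by feedback from a fusion center that tests $M$ hypotheses sequentially. As the sampling cost tends to zero, the ratio of the Bayes risk of this system to the centralized Bayes risk tends to a limit, the loss factor. This article determines the worst-case order of the loss factor for Gaussian hypotheses with a common covariance, over all dimensions and all mean vectors. With equal priors the order is $1+M^{1/3}/b$. If the prior probabilities may differ by a factor $\kappa$, then $M^{1/3}$ is replaced by $\min\{M,\kappa+(\kappa M)^{1/3}\}$. For one-bit messages and geometrically uniform signal sets, the order is $\log M$. The upper bounds are achieved by two-stage tests whose quantizers come from semidefinite programs. For one-bit messages and general distributions with likelihood ratios bounded by a constant, the same dependence on $M$ and $\kappa$ holds up to a factor logarithmic in $M$ and in the smallest pairwise divergence. Without a regularity condition, the loss factor can be linear in $M$ even with equal priors.
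\end{abstract}

\section{Introduction}

Radar target classification and the acquisition of spread spectrum signals both call for a quick choice among many candidate signals. When the raw data are available in one place, the asymptotic theory of this multihypothesis sequential problem is classical, see Kiefer and Sacks \cite{ks} and Dragalin, Tartakovsky and Veeravalli \cite{dtv}. In a sensor network the decision must instead be based on quantized messages. The case of two hypotheses was treated by Veeravalli, Ba\c{s}ar and Poor \cite{vbp} and Mei \cite{mei}. For $M$ hypotheses, Wang and Mei \cite{wm}, \cite{wm2} expressed the asymptotic Bayes risk through ``maximin quantizers,'' in the spirit of Chernoff \cite{che}.

Their formula does not reveal how much is lost by quantizing. They evaluated it for three normal means on the line, and noted that two one-bit sensors then outperform one unquantized sensor. For $M$ Gaussian hypotheses in arbitrary dimension, time-sharing among pairwise quantizers shows that $O(M)$ one-bit sensors suffice. Later work suggests that little more should be expected. Pensia, Jog and Loh \cite{pjl}, building on Braverman et al.\ \cite{bgmnw}, showed that at a fixed error probability quantization can raise the sample size from order $\log M$ to order $M$, even with feedback. In the sequential problem too, a single hypothesis can suffer a loss of order $M$. We know of no earlier dimension-free bound on the ratio of the two Bayes risks that is sublinear in $M$.

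The aim of this article is to find the true order of this ratio. For equally likely Gaussian hypotheses with a common covariance, the number of one-bit sensors needed to match one unquantized sensor is $\Theta(M^{1/3})$ in the worst case. We obtain the sharp order jointly in $M$, the message length and the imbalance of the prior. For one-bit messages and the geometrically uniform signal sets of Forney \cite{forney}, the worst case is only $\Theta(\log M)$. As in \cite{wm}, the sampling cost tends to zero with the model fixed, so there is no conflict with \cite{pjl}.

The reason for the sublinear growth is that a hypothesis is hard to confirm only if it has many rivals in nearly orthogonal directions. Those rivals are hypotheses too, and they add to the centralized risk unless they are far away or shared among many hard hypotheses. Our main tool is an inequality for finite subsets of Euclidean space that limits such sharing. Its closest relative known to us is combinatorial: Kushilevitz, Linial, Rabinovich and Saks \cite{klrs} showed that, among $M$ binary vectors, $O(\sqrt M)$ coordinates suffice on average to distinguish one vector from all the others, and that projective planes attain this order.

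Section II formulates the problem. Section III describes the tests and gives the results for Gaussian models. Section IV proves the two geometric inequalities behind the upper bounds, and Section V constructs examples that match them. Section VI treats non-Gaussian observations.

\section{Notations and Problem Formulation}

A sensor observes i.i.d.\ data $X_1,X_2,\dots$, whose distribution under $\mathbf H_m$ is $\PP_m$ with density $f_m$, for $m=0,\dots,M-1$. Let $K(m,j)=\EE_m\log(f_m/f_j)$ and $K(m)=\min_{j\ne m}K(m,j)$.

\begin{assumption}
For all $j\neq m$, $0<K(m,j)<\infty$.
\end{assumption}

At time $n$ the sensor sends $U_n=\phi_n(X_n)\in\{0,1\}^b$. The fusion center selects the quantizer $\phi_n$ from the past messages, stops at a time $N$ and chooses a hypothesis. Each step costs $c$, and each wrong decision has a fixed positive loss. The hypotheses have prior probabilities $\pi_m>0$, and we call $\max_m\pi_m/\min_m\pi_m$ the \emph{imbalance} of the prior. Let $\mathcal R_c^{(b)}$ be the infimum of the expected total cost, and let $\mathcal R_c^{\rm cen}$ be the same quantity when the raw data are available.

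Write $I(m,j;\phi)$ for the Kullback-Leibler (K-L) divergence of the law of $\phi(X)$ under $\PP_m$ from its law under $\PP_j$. A randomized quantizer $\bar\phi$ is a random choice of $\phi$ that is known to the fusion center, and $I(m,j;\bar\phi)$ is the corresponding average. By Carath\'eodory's theorem, any vector of such averages can be obtained by randomizing finitely many quantizers. The maximin information numbers of \cite{wm} are
\[
I_b(m)=\sup_{\bar\phi}I(m;\bar\phi),\qquad\text{where } I(m;\bar\phi)=\min_{j\ne m}I(m,j;\bar\phi).
\]
We use the following known expansions as $c\to0$:
\begin{equation}\label{eq:known}
\mathcal R_c^{(b)}\sim c|\log c|\sum_m\frac{\pi_m}{I_b(m)},\qquad
\mathcal R_c^{\rm cen}\sim c|\log c|\sum_m\frac{\pi_m}{K(m)}.
\end{equation}
The first is from \cite{wm} and \cite[Theorems 4.1 and 4.2, Section V-A]{wm2}, and the second is from \cite{ks}, \cite{dtv}. The tests in \cite{wm}, \cite{wm2} assume that one quantizer separates all pairs of hypotheses. The variant in Section III shows that (\ref{eq:known}) does not need this.

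\begin{definition}
The loss factor of a model and a prior is
\[
L_b=\lim_{c\to0}\frac{\mathcal R_c^{(b)}}{\mathcal R_c^{\rm cen}}=\frac{\sum_m\pi_m/I_b(m)}{\sum_m\pi_m/K(m)}.
\]
\end{definition}

Data processing gives $L_b\ge1$. Using $k$ identical, conditionally independent sensors multiplies every $I_b(m)$ by $k$. Thus $\lceil L_b\rceil$ is the number of $b$-bit sensors needed to match one unquantized sensor asymptotically.

\medskip
\textit{Problem (P):} Determine how large $L_b$ can be, given only the number of hypotheses, the message length and the imbalance of the prior.
\medskip

A \emph{Gaussian model} has $\PP_m=N(x_m,\Id)$ for distinct points $x_m\in\mathbb R^d$. Any common nonsingular covariance reduces to this case by a linear change of variables. We call the set of points a \emph{constellation} and put
\[
v_{mj}=x_j-x_m,\qquad \rho_m=\min_{j\ne m}|v_{mj}|,
\]
so that $K(m)=\rho_m^2/2$.

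\begin{definition}
A positive semidefinite matrix $Q$ isolates $m$ if $v_{mj}^{\top}Qv_{mj}\ge1$ for all $j\ne m$. The isolation cost $T_m$ is the least trace of such a matrix.
\end{definition}

The projection onto the span of the $v_{mj}$, multiplied by $\rho_m^{-2}$, isolates $m$. Hence $T_m\le (M-1)\rho_m^{-2}$. With $\|\cdot\|$ denoting the operator norm, the minimax theorem gives
\begin{equation}\label{eq:dual}
\frac1{T_m}=\max_{Q\succeq0,\ \tr Q=1}\ \min_{j\ne m}v_{mj}^{\top}Qv_{mj}
=\min_{\lambda}\Big\|\sum_{j\ne m}\lambda_jv_{mj}v_{mj}^{\top}\Big\|,
\end{equation}
where $\lambda$ ranges over probability vectors. Finally, define
\[
\Gamma=\frac{\sum_m\pi_mT_m}{\sum_m\pi_m\rho_m^{-2}},\qquad
F(M,\kappa)=\min\{M,\ \kappa+(\kappa M)^{1/3}\}.
\]
Logarithms are natural. The letter $C$ denotes positive absolute constants, and $\asymp$ means equality up to such constants.

\section{The Proposed Test and Its Efficiency}

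We use the two-stage test of \cite{wm}, modified so that it restarts when the second stage fails. Let $\ell=|\log c|$. For each $m$, let $\bar\phi_m$ randomize finitely many quantizers, with $I(m;\bar\phi_m)>0$.

In the \textit{first stage}, the sensor spends $\lceil\sqrt\ell\,\rceil$ steps cycling through binary quantizers, one separating each pair of hypotheses. The fusion center forms a maximum likelihood guess $m$. In the \textit{second stage}, the sensor uses $\bar\phi_m$ for $\lceil(\ell+\ell^{3/4})/I(m;\bar\phi_m)\rceil$ steps. The fusion center accepts $\mathbf H_m$ if all $M-1$ log-likelihood ratios from this stage favor $m$ by at least $\ell$. Otherwise it starts a new round.

Each round lasts $O(\ell)$ steps. The log-likelihood increments are bounded, so by Chebyshev's inequality a round guesses and accepts the true hypothesis with probability $1-o(1)$. By Markov's inequality for likelihood ratios, it accepts a false one with probability at most $c$. The risk of the test is therefore $(1+o(1))c\ell\sum_m\pi_m/I(m;\bar\phi_m)$.

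Any isolating matrix supplies a quantizer for the second stage.

\begin{lemma}\label{lem:sign}
In a Gaussian model, suppose that $Q$ isolates $m$. Then there is a randomized $b$-bit quantizer $\bar\phi_m$, whose bits are signs of affine functions of $X$, such that
\[
1/I(m;\bar\phi_m)\le4\max\{\|Q\|,\ \tr Q/b\}.
\]
In particular, $L_1\le2\Gamma$.
\end{lemma}

\begin{proof}
Let $t=\max\{\|Q\|,\tr Q/b\}$ and write $Q/t=\sum_i\sigma_ie_ie_i^{\top}$ with orthonormal $e_i$. The vector $\sigma$ lies in the polytope $\{\sigma\in[0,1]^d:\sum_i\sigma_i\le b\}$, whose vertices have entries $0$ and $1$. So there is a random set of at most $b$ indices that contains $i$ with probability $\sigma_i$. For each $i$ in this set, send the sign of $\ip{e_i}{X-x_m}$.

These signs are independent under every hypothesis. Let $a=\ip{e_i}{v_{mj}}$ and let $\Phi$ be the standard normal distribution function. Then sign $i$ contributes the divergence
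\[
-\tfrac12\log\big(1-(2\Phi(|a|)-1)^2\big)\ge a^2/4 .
\]
The inequality holds because the square $[-|a|,|a|]^2$ contains the disc of radius $|a|$, whose Gaussian measure is $1-e^{-a^2/2}$. Summing with weights $\sigma_i$ gives $I(m,j;\bar\phi_m)\ge v_{mj}^{\top}Qv_{mj}/(4t)\ge1/(4t)$.
\end{proof}

For weak signals, the isolation cost limits all quantizers. The entropy estimate in the next proof is the Fisher information bound of Barnes, Han and \"Ozg\"ur \cite{bho}.

\begin{lemma}\label{lem:weak}
For the Gaussian model with means $sx_0,\dots,sx_{M-1}$,
\[
\limsup_{s\to0}I_b(m)/s^2\le5b/T_m\quad\text{and}\quad\liminf_{s\to0}L_b\ge\Gamma/(10b),
\]
where $T_m$ and $\Gamma$ refer to the unscaled constellation.
\end{lemma}

\begin{proof}
Fix a deterministic $\phi$ and work under $\PP_m$. Put $Z=X-sx_m$ and $\bar Z=\EE[Z\mid\phi(X)]$. If $\bar Z=y$ on a cell $A$ of $\phi$, then Jensen's inequality gives
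$e^{|y|^2}\le\EE[e^{\ip yZ}\mid A]\le e^{|y|^2/2}/\PP(A)$.
Thus $\EE|\bar Z|^2$ is at most twice the entropy of $\phi(X)$, and so at most $2b\log2$.

Let $w=sv_{mj}$, with $s$ so small that $|w|\le1$. The likelihood ratio is $r=\exp(\ip wZ-|w|^2/2)$. Put $\bar r=\EE[r\mid\phi(X)]$. Adding the reverse divergence gives $I(m,j;\phi)\le\EE[(\bar r-1)\log\bar r]$. When $\bar r\ge1$ the integrand is at most $(\bar r-1)^2$. When $\bar r<1$ we have $0<1-\bar r\le-\log\bar r\le|w|^2/2-\ip w{\bar Z}$. Moreover,
\[
\EE(r-1-\ip wZ)^2=e^{|w|^2}-1-|w|^2\le|w|^4 .
\]
Consequently
\[
I(m,j;\phi)\le\EE(\bar r-1)^2+\EE\big(\ip w{\bar Z}-|w|^2/2\big)^2\le3\EE\ip w{\bar Z}^2+3|w|^4 .
\]
Average over $j$ with the minimizing $\lambda$ in (\ref{eq:dual}). The result is at most $(6\log2)bs^2/T_m+O(s^4)$, uniformly in $\phi$. The same bound then holds for $I_b(m)$, and both claims follow.
\end{proof}

We can now answer Problem (P) for Gaussian models.

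\begin{theorem}\label{the:main}
Let $M\ge2$ and $b\ge1$ be integers, and let $\kappa\ge1$. Over all Gaussian models with at most $M$ hypotheses, in any dimension, and all priors with imbalance at most $\kappa$,
\[
\sup L_b\ \asymp\ 1+\frac{\min\{M,\ \kappa+(\kappa M)^{1/3}\}}{b}.
\]
In particular, for equal priors $\sup L_b\asymp1+M^{1/3}/b$.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma \ref{lem:sign} to the matrices of Theorem \ref{the:cube} below. For the lower bound, apply Lemma \ref{lem:weak} to the constellation of Proposition \ref{pro:ex} below, and recall that $L_b\ge1$.
\end{proof}

A constellation is \emph{geometrically uniform} \cite{forney} if the isometries that preserve it act transitively on it. Examples are orthogonal signals, phase-shift keying, and binary linear codes with antipodal modulation.

\begin{theorem}\label{the:sym}
Over all Gaussian models with a geometrically uniform constellation of at most $M$ points, $M\ge2$, and all priors, $\sup L_1\asymp\log M$.
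\end{theorem}

\begin{proof}
By symmetry, $T_m$ and $\rho_m$ do not depend on $m$. Theorem \ref{the:ent} below then gives $\Gamma\le900\log M$, and Lemma \ref{lem:sign} gives the upper bound. For the cube $\{0,1\}^d$ with $d=\lfloor\log_2M\rfloor$, every diagonal entry of an isolating matrix is at least $1$. Hence $\Gamma\ge d$ under every prior, and Lemma \ref{lem:weak} gives the lower bound.
\end{proof}

The upper bounds hold at every signal-to-noise ratio. The test that achieves them requires one semidefinite program per hypothesis, in place of a nonconvex search for the maximin quantizers.

\section{Characterizing the Isolation Costs}

\subsection{The average cost}

\begin{theorem}\label{the:cube}
For every constellation of $M\ge2$ points and every prior with imbalance at most $\kappa$, there are matrices $Q_m$ isolating $m$ such that
\[
\|Q_m\|\le C\rho_m^{-2}\ \text{ for all }m,\qquad
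\sum_m\pi_m\tr Q_m\le C\,F(M,\kappa)\sum_m\pi_m\rho_m^{-2}.
\]
In particular, $\Gamma\le C\,F(M,\kappa)$.
\end{theorem}

The plan is as follows. If the average cost is $\Lambda$ times its centralized counterpart, the dual solutions define a random walk between hard hypotheses and their rivals. We show that within three steps this walk spreads over at least a constant times $\Lambda^3/\kappa$ points.

\begin{proof}
Put $\varepsilon=1/100$ and $A=2/\varepsilon^2$. Let $Q_m$ solve the semidefinite program
\[
\tau_m=\min\{\tr Q:\ Q\text{ isolates }m,\ Q\preceq A\rho_m^{-2}\Id\}.
\]
The scaled projection of Section II is feasible, so $\tau_m\le M\rho_m^{-2}$. It therefore suffices to show that if $\Lambda\ge10^4\kappa$ and
\begin{equation}\label{eq:large}
\sum_m\pi_m\tau_m>4\Lambda\sum_m\pi_m\rho_m^{-2},
\end{equation}
then $\Lambda^3\le C\kappa M$.

\textit{Step 1: Dual weights.} Fix $m$ and let $\mathcal Q=\{Q:0\preceq Q\preceq A\rho_m^{-2}\Id,\ \tr Q\le\tau_m\}$. No $Q\in\mathcal Q$ has $\min_{j\ne m}v_{mj}^{\top}Qv_{mj}>1$, since it could then be scaled down. By the minimax theorem there is a probability vector $\lambda$ such that $S=\sum_{j\ne m}\lambda_jv_{mj}v_{mj}^{\top}$ satisfies $\tr(QS)\le1$ for all $Q\in\mathcal Q$.

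Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue greater than $1/\tau_m$. If $\Pi\ne0$, take $Q=\min\{A\rho_m^{-2},\tau_m/\operatorname{rank}\Pi\}\,\Pi\in\mathcal Q$. The minimum cannot equal the second term, because that would give $\tr(QS)>1$. In all cases, then,
\[
\sum_j\lambda_j|\Pi v_{mj}|^2=\tr(\Pi S)\le\rho_m^2/A=\varepsilon^2\rho_m^2/2 .
\]
Write $v_{mj}=u_{mj}+a_{mj}$ with $a_{mj}=\Pi v_{mj}$. Set $w_{mj}=\tau_m\lambda_j$ if $|a_{mj}|\le\varepsilon\rho_m$, and $w_{mj}=0$ otherwise. Markov's inequality and the choice of $\Pi$ give
\begin{equation}\label{eq:weights}
\sum_jw_{mj}\ge\tau_m/2,\qquad\sum_jw_{mj}u_{mj}u_{mj}^{\top}\preceq\Id .
\end{equation}
If $w_{mj}>0$, then $|v_{mj}|^2/2\le|u_{mj}|^2\le|v_{mj}|^2$. Hence (\ref{eq:weights}) also gives $w_{mj}\le2|v_{mj}|^{-2}\le2\rho_j^{-2}$.

\textit{Step 2: Pruning.} Form a bipartite graph on two copies of the hypotheses. If $w_{mj}>0$, join the left vertex $m$ to the right vertex $j$ by an edge of mass $\pi_mw_{mj}$. Repeatedly delete any vertex $k$, on either side, whose remaining edges have total mass less than $\Lambda\pi_k\rho_k^{-2}$. The mass deleted is at most $2\Lambda\sum_k\pi_k\rho_k^{-2}$, so by (\ref{eq:large}) and (\ref{eq:weights}) some edges survive.

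Normalize the surviving masses to a probability distribution $\mu(m,j)$, with conditional distributions $p(j|m)$ and $\tilde p(m|j)$. Then $p(j|m)\le w_{mj}\rho_m^2/\Lambda$ and $\tilde p(m|j)\le\kappa w_{mj}\rho_j^2/\Lambda$. It follows that
\begin{gather}
\sum_jp(j|m)\ip{u_{mj}}z^2\le\frac{\rho_m^2|z|^2}{\Lambda}\quad\text{for every vector }z,\label{eq:a}\\
p(j|m)\le\frac{2\rho_m^2}{\Lambda|v_{mj}|^2},\qquad\tilde p(m|j)\le\frac{2\kappa}{\Lambda}.\label{eq:b}
\end{gather}

Now draw $(m,j)$ from $\mu$, then $m'$ from $\tilde p(\cdot|j)$, and then $j'$ from $p(\cdot|m')$. Both $(m',j)$ and $(m',j')$ have law $\mu$. Given $j$, the indices $m,m'$ are i.i.d. Given $m'$, the indices $j,j'$ are i.i.d.\ with law $p(\cdot|m')$.

\textit{Step 3: The indices $j$ and $j'$ leave few choices for $m'$.} Define
\[
r(j,m',j')=\sum_k\tilde p(k|j)\,\mathbf 1\{|x_{j'}-x_k|\le|x_{j'}-x_{m'}|\}.
\]
Condition on $j,m'$, fix $k\ne m'$, and let $e$ be the unit vector along $v_{m'k}$. If the indicator equals $1$, then $\ip{v_{m'j'}}e\ge|v_{m'k}|/2$, and so $\ip{u_{m'j'}}e\ge(1/2-\varepsilon)\rho_{m'}$. By (\ref{eq:a}) this has probability at most $5/\Lambda$. The term $k=m'$ is at most $2\kappa/\Lambda$ by (\ref{eq:b}). Thus $\EE r\le7\kappa/\Lambda$, and with $r_0=700\kappa/\Lambda$,
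\begin{equation}\label{eq:rank}
\PP(r\le r_0)\ge0.99 .
\end{equation}
On the other hand, for every fixed $j,j'$,
\begin{equation}\label{eq:list}
\sum_{m'}\tilde p(m'|j)\,\mathbf 1\{r(j,m',j')\le r_0\}\le r_0 .
\end{equation}
Indeed, among the indices counted in (\ref{eq:list}), take one farthest from $x_{j'}$. Its value of $r$ is at least the whole sum.

\textit{Step 4: Long edges.} Call an edge $(m,j)$ \emph{long} if $|v_{mj}|\ge\varepsilon\sqrt\Lambda\,\rho_m$. Suppose that the long edges have $\mu$-probability at least $0.1$. With probability at least $0.09$, the edge $(m',j')$ is then long and $r\le r_0$. On this event (\ref{eq:b}) gives $p(j'|m')\le2/(\varepsilon\Lambda)^2$. Condition on $j$, sum over $m'$ using (\ref{eq:list}), and then sum over the at most $M$ values of $j'$. This gives
\[
0.09\le2Mr_0/(\varepsilon\Lambda)^2,
\]
and hence $\Lambda^3\le C\kappa M$. From now on we may assume that the long edges have probability less than $0.1$.

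\textit{Step 5: The endpoint is correlated with the first edge.} Put
\[
g=v_{mm'},\qquad\Delta=|g|,\qquad Y=\ip{u_{mj}}{v_{mj'}} .
\]
We claim that with probability at least $0.37$,
\begin{equation}\label{eq:claim}
m\ne m'\quad\text{and}\quad Y\ge\Delta^2/4 .
\end{equation}
Since $v_{mj'}=g+u_{m'j'}+a_{m'j'}$ and $u_{mj}=u_{m'j}+(g+a_{m'j}-a_{mj})$, we have
\begin{equation}\label{eq:four}
Y=\ip{u_{mj}}g+\ip{u_{mj}}{u_{m'j'}}+\ip{u_{m'j}}{a_{m'j'}}+\ip{g+a_{m'j}-a_{mj}}{a_{m'j'}} .
\end{equation}
Consider the following events:
\begin{itemize}
\item[(i)] $m\ne m'$ and $|v_{mj}|\ge|v_{m'j}|$;
\item[(ii)] the edge $(m',j)$ is not long;
\item[(iii)] $|\ip{u_{mj}}{u_{m'j'}}|\le10\rho_{m'}|u_{mj}|/\sqrt\Lambda$;
\item[(iv)] $|\ip{u_{m'j}}{a_{m'j'}}|\le10\rho_{m'}|a_{m'j'}|/\sqrt\Lambda$.
\end{itemize}
Event (i) has probability at least $0.49$, because $m,m'$ are i.i.d.\ given $j$ and $\PP(m=m')\le2\kappa/\Lambda$. Event (ii) fails with probability less than $0.1$. Each of (iii) and (iv) fails with probability at most $0.01$, by (\ref{eq:a}) and Markov's inequality. For (iii) we condition on $(m,j,m')$, and for (iv) on $(m',j')$. So all four events hold with probability at least $0.37$.

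Suppose they hold. Then $\rho_m,\rho_{m'}\le\Delta$. Since $v_{m'j}=v_{mj}-g$, event (i) gives $\ip{v_{mj}}g\ge\Delta^2/2$, so the first term of (\ref{eq:four}) is at least $0.49\Delta^2$. By (ii), $|u_{mj}|\le|v_{mj}|\le\Delta(1+\varepsilon\sqrt\Lambda)$. As $\sqrt\Lambda\ge100$, the absolute values of the other three terms are at most
\[
10(\Lambda^{-1/2}+\varepsilon)\Delta^2\le0.2\Delta^2,\qquad
10\varepsilon\Lambda^{-1/2}\Delta^2\le0.001\Delta^2,\qquad
(1+2\varepsilon)\varepsilon\Delta^2\le0.02\Delta^2 .
\]
This proves the claim.

\textit{Step 6: Counting the endpoints.} Let $G$ be the event that (\ref{eq:claim}) holds and $r\le r_0$. By (\ref{eq:rank}), $\PP(G)\ge0.36$. On $G$ we have $j'\ne m$, since $Y>0$. Also $\rho_{m'}\le\min\{\Delta,|v_{m'j'}|\}$, so that
\[
\rho_{m'}|v_{mj'}|\le\rho_{m'}(\Delta+|v_{m'j'}|)\le2\Delta|v_{m'j'}| .
\]
Combining this with (\ref{eq:b}), $\rho_m\le\Delta$ and (\ref{eq:claim}), we find that on $G$
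\[
p(j'|m')\le\frac{8\Delta^2}{\Lambda|v_{mj'}|^2}\le\frac{128\,\ip{u_{mj}}{v_{mj'}}^2}{\Lambda\rho_m^2|v_{mj'}|^2}.
\]
The last expression does not involve $m'$. We may therefore sum over $m'$ by (\ref{eq:list}), and then over $j$ by (\ref{eq:a}):
\[
\PP(G\mid m)\le\sum_{j'\ne m}\sum_jp(j|m)\,r_0\,\frac{128\,\ip{u_{mj}}{v_{mj'}}^2}{\Lambda\rho_m^2|v_{mj'}|^2}\le\frac{128Mr_0}{\Lambda^2}.
\]
Hence $0.36\le128\cdot700\,\kappa M/\Lambda^3$, which completes the proof.
\end{proof}

\subsection{The smallest cost}

\begin{theorem}\label{the:ent}
Every constellation of $M\ge2$ points with minimum distance $\rho$ satisfies $\min_mT_m\le900\rho^{-2}\log M$.
\end{theorem}

Here we run a long random walk and show that its endpoint carries information about most of its steps. Comparing entropy increments with displacements in this way is an idea from the study of harmonic functions, see Benjamini et al.\ \cite{bdky} and Ozawa \cite{oza}. Our walk has a drift, which we control by orthogonalizing the steps.

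\begin{proof}
Scale so that $\rho=1$. Let $T=\min_mT_m$, $\alpha=1/260$ and $n=\lfloor\alpha T\rfloor$. It is enough to prove $n\le2\log M$, since then $T\le260(2\log M+1)\le900\log M$. We may assume $n\ge1$.

Let $Y_0=x_0,Y_1,\dots,Y_n$ be the Markov chain that moves from $x_m$ according to the minimizing $\lambda$ in (\ref{eq:dual}). Let $\mathcal F_t$ be its filtration, and put $V_t=Y_t-Y_{t-1}$ and $D_t=\EE[V_t\mid\mathcal F_{t-1}]$. For every vector $z$,
\begin{equation}\label{eq:step}
|V_t|\ge1,\qquad\EE[\ip{V_t}z^2\mid\mathcal F_{t-1}]\le|z|^2/T,\qquad|D_t|^2\le1/T .
\end{equation}
Let $W_t$ be the component of $V_t$ orthogonal to $V_1,\dots,V_{t-1}$. Put $e_t=W_t/|W_t|$ if $|W_t|\ge1/2$, and $e_t=0$ otherwise. The nonzero $e_t$ are orthonormal. Applying (\ref{eq:step}) to an orthonormal basis of the span of the earlier steps gives $\EE|V_t-W_t|^2\le n/T\le\alpha$. Hence $\PP(e_t=0)\le2\alpha$.

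Consider the statistic
\[
Z_t=\ip{Y_n-Y_{t-1}}{e_t}=\ip{V_t}{e_t}+\sum_{k>t}\ip{V_k-D_k}{e_t}+\sum_{k>t}\ip{D_k}{e_t}.
\]
The first term is at least $1/2$ when $e_t\ne0$. The second is a sum of martingale differences, with second moment at most $n/T\le\alpha$. For the third, the Cauchy-Schwarz and Bessel inequalities give
\[
\frac1n\sum_t\Big(\sum_{k>t}\ip{D_k}{e_t}\Big)^2\le\sum_k\sum_t\ip{D_k}{e_t}^2\le\sum_k|D_k|^2\le\alpha .
\]
Averaged over $t$, the sum of the last two terms thus has second moment at most $4\alpha$. Therefore
\begin{equation}\label{eq:joint}
\frac1n\sum_t\PP(Z_t\ge1/4)\ge1-66\alpha .
\end{equation}

Next fix $t$. Given $\mathcal F_{t-1}$, draw a copy $Y_t'$ of $Y_t$ independently of the chain. Define $e_t'$ from $Y_t'$ as above, and let
\[
Z_t'=\ip{Y_n-Y_{t-1}}{e_t'}=\sum_{k\ge t}\ip{V_k-D_k}{e_t'}+\Big\langle\sum_{k\ge t}D_k,\,e_t'\Big\rangle .
\]
Given $\mathcal F_{t-1}$ and $Y_t'$, the first sum is again a martingale sum with second moment at most $\alpha$. Given the whole chain, (\ref{eq:step}) shows that $\ip z{e_t'}$ has second moment at most $4|z|^2/T$ for every $z$. Since $|\sum_{k\ge t}D_k|^2\le n^2/T$, the last term has second moment at most $4\alpha^2$. Hence $\EE (Z_t')^2\le2\alpha+8\alpha^2\le4\alpha$, and
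\begin{equation}\label{eq:prod}
\PP(Z_t'\ge1/4)\le64\alpha .
\end{equation}

The conditional mutual information between $Y_t$ and $Y_n$ given $\mathcal F_{t-1}$ is the K-L divergence of the law of $(Y_1,\dots,Y_t,Y_n)$ from that of $(Y_1,\dots,Y_{t-1},Y_t',Y_n)$. The statistics $Z_t$ and $Z_t'$ are the same function of these two vectors. By the chain rule, the $n$ mutual informations add up to the entropy of $Y_n$. Pinsker's inequality, convexity, (\ref{eq:joint}) and (\ref{eq:prod}) now give
\[
\log M\ge2\sum_t\big(\PP(Z_t\ge\tfrac14)-\PP(Z_t'\ge\tfrac14)\big)^2\ge2n(1-130\alpha)^2=n/2 .\qedhere
\]
\end{proof}

\section{Examples}

On the real line $T_m=\rho_m^{-2}$, so Lemma \ref{lem:sign} gives $L_1\le2$. Thus two one-bit sensors match one unquantized sensor for any number of normal means, as observed in \cite{wm} for the means $-1,0,1$. Large losses require large dimension. The pulse-and-pattern examples below are built from incidences between points and blocks, as in \cite{klrs}.

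\subsection{A star}

Let $k=\min\{M-1,\lfloor\kappa\rfloor\}$. Take the origin, with prior weight proportional to $\kappa$, and $k$ orthonormal vectors, each with weight proportional to $1$. Every $\rho_m$ equals $1$, and the origin has isolation cost $k$. Hence
\begin{equation}\label{eq:star}
\Gamma\ge\frac{\kappa k}{\kappa+k}\ge\frac k2\ge\frac{\min\{M,\kappa\}}4 .
\end{equation}

\subsection{Pulses and hopping patterns}

Let $q\ge3$ be prime, and view $\mathbb R^{q^2}$ as $q$ time slots with $q$ frequencies each, both indexed by $\mathbb F_q$. The \emph{pulse} $g_{i,a}$ vanishes outside slot $i$. Within that slot it is the $a$-th basis vector minus $(1/q,\dots,1/q)$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $2$, form the \emph{pattern} $\sum_ig_{i,f(i)}$. Give equal priors to these $M=q^2+q^3$ signals.

Two pulses are at squared distance at least $1$. Two distinct polynomials agree in at most two slots, so a pattern is at squared distance at least $2(q-2)$ from any other pattern. It is at squared distance at least $(q-1)^2/q$ from any pulse. Both numbers are at least $q/3\ge1$. Thus $\sum_m\rho_m^{-2}\le4q^2$.

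Fix a pulse $g_{i,a}$ and choose $f$ uniformly subject to $f(i)=a$. The other values of $f$ are uniform and pairwise independent. The difference $\sum_{i'\ne i}g_{i',f(i')}$ therefore has uncorrelated blocks with mean zero, and its second moment matrix is at most $\Id/q$. By (\ref{eq:dual}), each pulse has isolation cost at least $q$. Hence $\Gamma\ge q/4$, which is of order $M^{1/3}$.

\subsection{Random patterns}

A random version of the last example covers all values of the imbalance.

\begin{proposition}\label{pro:ex}
For all $M\ge2$ and $\kappa\ge1$, there are a constellation of at most $M$ points and a prior with imbalance at most $\kappa$ such that $\Gamma\ge F(M,\kappa)/C$. The constellation can be taken in dimension at most $M$, with $\rho_m\ge1$ and $|x_m|^2\le M$ for all $m$.
\end{proposition}

\begin{proof}
Let $q=\lfloor(\kappa M/4)^{1/3}\rfloor$. If $q<2\kappa$, then $(\kappa M)^{1/3}\le5\kappa$ and (\ref{eq:star}) suffices. Suppose $q\ge2\kappa$, and put $h=\lceil q/\kappa\rceil$.

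Use the $qh$ pulses in $h$ slots with $q$ frequencies each. Choose $q^2h$ independent uniform maps $f_l$ from slots to frequencies, and define the patterns
\[
y_l=\sum_{i=1}^hg_{i,f_l(i)}+\sqrt h\,e_l,
\]
where the $e_l$ are additional orthonormal coordinates. The number of points and the dimension both equal $qh+q^2h\le4q^3/\kappa\le M$. All squared norms are at most $2h\le M$. Pulses have $\rho_m^2\ge1$, and patterns have $\rho_m^2\ge h$. Give weight $\kappa$ to each pulse and weight $1$ to each pattern. With these unnormalized weights, the denominator of $\Gamma$ is at most $\kappa qh+q^2\le2\kappa qh$.

Fix a pulse $g_{i,a}$. The number $k$ of indices $l$ with $f_l(i)=a$ is binomial with integer mean $qh$, so $k\ge qh$ with probability at least $1/2$. Condition on values of the $f_l(i)$ for which this holds. For these $k$ indices,
\[
y_l-g_{i,a}=\xi_l+\sqrt h\,e_l,
\]
where the $\xi_l$ are i.i.d., $|\xi_l|^2\le h$ and $\EE\xi_l\xi_l^{\top}\preceq\Id/q$. Let
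\[
\Omega=\sup_{|u|\le1}\sum_l|\ip u{y_l-g_{i,a}}|,
\]
with the sum over the same indices. The symmetrization and contraction inequalities \cite[Chapters 4 and 6]{lt} give, with independent random signs $\epsilon_l$,
\[
\EE\sup_{|u|\le1}\sum_l\big(|\ip u{\xi_l}|-\EE|\ip u{\xi_l}|\big)\le2\,\EE\Big|\sum_l\epsilon_l\xi_l\Big|\le2\sqrt{kh}.
\]
The additional coordinates contribute at most $\sqrt{kh}$ to $\Omega$. Hence $\EE\Omega\le k/\sqrt q+3\sqrt{kh}\le4k/\sqrt q$.

Suppose $Q$ isolates the pulse, and let $\zeta\sim N(0,Q)$. Each $\ip\zeta{y_l-g_{i,a}}$ has variance at least $1$, so its mean absolute value is at least $1/\sqrt2$. Summing gives $k/\sqrt2\le\Omega\sqrt{\tr Q}$. The isolation cost is thus at least $k^2/(2\Omega^2)$. By Jensen's inequality its conditional mean is at least $q/32$, and so its mean is at least $q/64$.

For some realization, the numerator of $\Gamma$ is therefore at least $\kappa qh\cdot q/64$. Then $\Gamma\ge q/128\ge F(M,\kappa)/C$.
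\end{proof}

\section{Non-Gaussian Observations}

For two general hypotheses, one-bit quantization can already lose a logarithmic factor, see Bhatt et al.\ \cite{bnop} and Pensia, Jog and Loh \cite{pjl}. Lau and Scarlett \cite{ls} found a similar loss in mean estimation. We combine the multiscale constructions of this literature with the results above. For bounded likelihood ratios and small divergences, the two losses multiply in the worst case.

\begin{theorem}\label{the:blr}
Let $B\ge3$ and $0<\eta\le1$. Consider models with at most $M$ hypotheses such that $f_j\le Bf_m$ and $K(m,j)\ge\eta$ for all $j\ne m$, and priors with imbalance at most $\kappa$. All of them satisfy
\[
L_1\le CB^2F(M,\kappa)\log(BM/\eta).
\]
If $\eta\le(7M)^{-4}$, one of them satisfies $L_1\ge F(M,\kappa)\log(1/\eta)/C$. In that range, the two bounds agree up to a factor depending only on $B$.
\end{theorem}

The following lemma replaces Lemma \ref{lem:sign}.

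\begin{lemma}\label{lem:stat}
Let $\Psi(X)$ be a vector statistic whose covariance is at most $\Id$ under every hypothesis. Suppose that its means $x_m=\EE_m\Psi$ are distinct, with isolation costs $T_m$. Then
\[
1/I_1(m)\le C(1+T_m)\log(2+T_m).
\]
If also $\EE_j|\ip u{\Psi-x_j}|^3\le H$ for all $j$ and all unit vectors $u$, then the logarithm can be replaced by $1+H$.
\end{lemma}

\begin{proof}
Write an optimal isolating matrix as $T_m\sum_i\sigma_ie_ie_i^{\top}$ with orthonormal $e_i$. With independent random signs, $u=\sum_i\epsilon_i\sqrt{\sigma_i}\,e_i$ is a unit vector. Let $Y=\ip u{\Psi-x_m}$, $\gamma=1/(2\sqrt{1+T_m})$ and $t_0=36/\gamma$. Independently draw $t\in[-t_0,t_0]$ with density proportional to $1/(1+|t|)$. Send the indicator of $\{Y>t\}$ if $t>0$, and of $\{Y<t\}$ otherwise.

Fix $j\ne m$ and put $\theta=\ip u{v_{mj}}$. Over the signs, $\EE\theta^2\ge1/T_m$ and $\EE\theta^4\le3(\EE\theta^2)^2$. The Paley-Zygmund inequality gives $|\theta|\ge\gamma$ with probability at least $3/16$. Fix such a $u$. Let $p_t$ and $q_t$ be the probabilities of sending $1$ under $\PP_m$ and $\PP_j$, and let $I_t$ be the divergence. Comparison with the Hellinger distance gives $(p_t-q_t)^2\le2(p_t+q_t)I_t$.

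Suppose $|\theta|\le4$, so that $\EE_mY^2+\EE_jY^2\le18$. We have $\theta=\int\operatorname{sign}(t)(q_t-p_t)\,dt$, and the range $|t|>t_0$ contributes at most $18/t_0=\gamma/2$ in absolute value. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac{\gamma^2}4\le\int_{-t_0}^{t_0}\frac{2I_t}{1+|t|}\,dt\ \int_{-\infty}^{\infty}(p_t+q_t)(1+|t|)\,dt .
\end{equation}
The last integral is the sum of the means of $|Y|+Y^2/2$ under $\PP_m$ and $\PP_j$, so it is at most $C$. The first integral is thus at least $\gamma^2/C$. If $|\theta|>4$, Chebyshev's inequality gives $p_t\le1/3$ and $q_t\ge2/3$ whenever $t$ has the sign of $\theta$ and $7/4\le|t|\le9/4$. The first integral is again at least $\gamma^2/C$. Dividing by the normalizing constant $2\log(1+t_0)$ proves the first claim.

For the second claim, replace $1+|t|$ by $(1+|t|)^2$ throughout. The normalizing constant is then at most $2$, and the last integral in (\ref{eq:cs}) is at most $C(1+H)$.
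\end{proof}

\begin{proof}[Proof of Theorem \ref{the:blr}]
Let $\bar f$ be the average of the densities. Take an orthonormal basis of the span of the functions $f_m/\bar f$ in $L^2(\bar f)$, and let $\Psi$ be the vector of basis functions divided by $\sqrt B$. Since $f_m\le B\bar f$, its covariance is at most $\Id$ under every hypothesis. Since $\bar f\le Bf_j$,
\[
K(m,j)\le\int\frac{(f_m-f_j)^2}{f_j}\le B\int\frac{(f_m-f_j)^2}{\bar f}=B^2|v_{mj}|^2 .
\]
Also $K(m)\le\log B$. Hence $\max\{1,\rho_m^{-2}\}\le B^2/K(m)$ and $T_m\le MB^2/\eta$. The upper bound now follows from Lemma \ref{lem:stat} and Theorem \ref{the:cube}.

For the lower bound, take the constellation in $\mathbb R^d$ and the prior of Proposition \ref{pro:ex}. Each $x_m$ has $\ell_1$ norm at most $M$. Let $J$ be the largest integer with $4^{-J}\ge12M^2\eta$. The condition on $\eta$ gives $J\ge\log(1/\eta)/(4\log2)$. Put $s=2^{-J}/(2M)$.

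Let $S$ be uniform on $\{-1,1\}^d$. Define a reference law by taking $X=2^iS$ with probability $4^{-i}$, for $i=1,\dots,J$, and $X=0$ otherwise. Expectations below refer to this law, under which $\EE X=0$ and $\EE XX^{\top}=J\,\Id$. Let $\PP_m$ have density $1+s\ip{x_m}X$ with respect to it. These densities lie in $[1/2,3/2]$, so the likelihood ratios are at most $3$. By Taylor's theorem, the K-L divergence between any two densities $f,g$ with values in this interval lies between $\EE(f-g)^2/3$ and $\EE(f-g)^2$. In particular,
\begin{equation}\label{eq:klow}
K(m)\ge s^2J\rho_m^2/3\ge\eta .
\end{equation}

A nonconstant binary quantizer has a cell $A$ of reference probability $a\in(0,1/2]$. Put $y=\EE[X\mathbf 1_A]$. The quantized densities also lie in $[1/2,3/2]$, so $I(m,j;\phi)\le2s^2\ip{v_{mj}}y^2/a$. Given the scale $i$, the set $A$ has probability at most $\min\{1,4^ia\}$. For a unit vector $u$ we have $\EE\ip uS^4\le3$, so H\"older's inequality gives
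\[
|\ip uy|\le3^{1/4}\sum_{i\ge1}2^{-i}\min\{1,(4^ia)^{3/4}\}\le8\sqrt a .
\]
The last step sums two geometric series, split where $4^ia$ passes $1$. Averaging over $j$ as in (\ref{eq:dual}) yields $I_1(m)\le128s^2/T_m$. Together with (\ref{eq:klow}), this gives $L_1\ge J\Gamma/384$.
\end{proof}

The logarithm is absent for well-conditioned exponential families. Let $\Psi$ be the sufficient statistic and $\theta_m$ the natural parameters. Assume that $a\Id\preceq\operatorname{Cov}_\theta\Psi\preceq\Id$ on their convex hull for some $a>0$, that the third-moment condition of Lemma \ref{lem:stat} holds, and that $K(m)\le1$ for all $m$. Then
$K(m,j)\le\ip{\theta_j-\theta_m}{v_{mj}}\le|v_{mj}|^2/a$.
Lemma \ref{lem:stat} and Theorem \ref{the:cube} give $L_1\le C(1+H)F(M,\kappa)/a$ in every dimension.

Some regularity is necessary. Let $M\ge3$, and let $\PP_m$ put mass $\epsilon$ on the point $m$ and mass $\beta=(1-\epsilon)/(M-1)$ on each other point of $\{0,\dots,M-1\}$. All the $K(m,j)$ are equal, and they tend to infinity as $\epsilon\to0$. A binary quantizer has $I(m,j;\phi)\le\log(1/\beta)$ unless $\{j\}$ is one of its cells, and at most one cell is a singleton. Averaging over $j$ gives $I_1(m)\le K(m)/(M-1)+\log(1/\beta)$. Hence $\liminf_{\epsilon\to0}L_1\ge M-1$ under every prior, although the model is fully symmetric.

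\section{Conclusion}

This article has determined, up to absolute constants, the worst-case asymptotic cost of quantization in sequential detection of Gaussian hypotheses with a common covariance. With one-bit messages the order is $M$ for unrestricted priors, $M^{1/3}$ for equal priors, and $\log M$ for geometrically uniform signal sets. The constants obtained are large, and no attempt was made to optimize them.

Two questions are left open. One is the sharp order for geometrically uniform signal sets when $b$ grows. The other is how small the sampling cost must be, as a function of $M$, before the cost of the preliminary search becomes negligible and the ratio of the Bayes risks approaches $L_b$.

\end{document}
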